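# Max-Min Fair Allocation with Correlated Utilities: The Exact Worst Case under Small Gaussian Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glazner and Leshem showed that max-min fairness has a vanishing price when $N$ agents share $K=LN$ goods with i.i.d. utilities of Weibull type. We determine how far independence can be relaxed when the utilities have a common continuous distribution $F$ and a Gaussian copula. Suppose that the underlying pairwise correlations are at most $\rho$ in absolute value, apart from $N^{o(1)}$ exceptions per entry, where $\rho>0$ is fixed and below a small absolute constant. For $K=N$, we prove that the worst-case max-min value is $F^{-1}(1-N^{-\gamma+o(1)})$, with $\gamma=1-2\sqrt{\rho(1-\rho)}$. If $F$ has Weibull coefficient $\theta$, the worst-case price of fairness, over all such covariances and all max-min allocations, is asymptotically $1-\gamma^\theta$. For every fixed $L$ and $\theta>0$, the price is guaranteed to vanish if and only if the correlation bound tends to zero and the number of exceptions is $N^{o(1)}$. This criterion also holds for correlated Rayleigh fading.

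## I. Introduction

A max-min fair allocation protects the agent who is worst off, possibly at the expense of total welfare. The relative loss is called the price of fairness, and it can be close to one [1]. Random instances behave much better. With as many resources as agents, the problem is the random bottleneck assignment problem of Pferschy [2] and Spivey [3]. Glazner and Leshem [4] treated $K=LN$ resources. For i.i.d. utilities with a Weibull-type tail, they proved that the max-min value satisfies

$$M_{N,LN}\sim LF^{-1}\Big(1-\frac{\ln N}{N}\Big) \tag{1}$$

in probability, and that the price of fairness of every max-min allocation tends to zero. They list dependent utilities as a direction for further work.

Dependence is common in the wireless applications that motivate the model. Bistritz and Leshem [5] analyzed a matching-based scheme for independent channels, and conjectured from simulations that their analysis extends to correlated ones. In [6] they obtained perfect matchings for $m$-dependent channels by splitting the graph into Erdős–Rényi subgraphs. Alon and Nussboim [7] found perfect matchings in $k$-wise independent graphs by spectral methods, and showed that pairwise independence does not suffice. The Gaussian assignment problem was studied in [8], [9] for independent entries. Each of these arguments uses exact independence among some of the entries.

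This paper asks what remains of (1) when the only information is that the correlations are small.

**Novelty and contributions:** We let the utilities be increasing functions of jointly Gaussian variables whose correlations are bounded by $\rho$ and are otherwise arbitrary. For $K=N$ and every sufficiently small fixed $\rho>0$, we determine the worst case. The tail probability $N^{-1+o(1)}$ in (1) becomes $N^{-\gamma_\rho+o(1)}$, where

$$\gamma_\rho:=1-2\sqrt{\rho(1-\rho)} .$$

A model with one common factor per agent attains this exponent. Our main theorem shows that no other covariance is worse. When the bound $\rho$ holds for all pairs, it also compares the entire distribution function of the max-min value with that of the factor model, up to a factor $3$ and an additive $o(1)$.

For Weibull coefficient $\theta$, the resulting worst-case price of fairness at $K=N$ is $1-\gamma_\rho^\theta=2\theta\sqrt\rho+O(\rho)$. For $K=LN$ and $\theta>0$, we obtain a necessary and sufficient condition on the correlation bounds for a vanishing price to be guaranteed.

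The usual union bound over Hall's condition is unavailable here. There are exponentially many large submatrices, and with a common factor each can lack a high entry with probability $N^{-O(1/\rho)}$. We instead give the high entries *signed* weights whose mean hardly changes under small shifts of the Gaussian variable. This suppresses the dependence enough for a trace estimate.

Section II describes the model. Section III treats $K=N$, and Section IV derives the price of fairness. Section V concludes. The lemmas are proved in the appendices.

## II. Problem Formulation

Let $A$ be a set of $N$ agents and $B$ a set of $K=LN$ resources, where $L\ge1$ is a fixed integer. For positive utilities $U_{i,j}$, the max-min value and the optimal sum welfare are

$$M_{N,K}=\max_{g:B\to A}\ \min_{i\in A}\sum_{j:g(j)=i}U_{i,j},\qquad S_{N,K}=\sum_{j\in B}\max_{i\in A}U_{i,j}.$$

The price of an allocation $g$ is $1-\sum_jU_{g(j),j}/S_{N,K}$. Let $\mathrm{PoF}^+$ and $\mathrm{PoF}^-$ be the largest and smallest price of a max-min allocation. Every max-min allocation is surjective, and

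$$0\le \mathrm{PoF}^-\le \mathrm{PoF}^+\le 1-NM_{N,K}/S_{N,K}. \tag{2}$$

Let $\Phi$ be the standard normal distribution function, let $\bar\Phi=1-\Phi$, and put $\lambda=\sqrt{2\ln N}$. We use $\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, and $\bar\Phi(t\lambda)=N^{-t^2-o(1)}$ for fixed $t>0$. Symbols $\xi$, with or without indices, denote independent standard normal variables. The letter $C$ denotes absolute constants, and "w.h.p." means with probability tending to one as $N\to\infty$.

### A. Dependence and Tail Classes

**Definition 1.** A centered jointly Gaussian matrix $\mathbf X$ with unit variances is *$(\rho,\Delta)$-correlated* if, for each entry $e$, at most $\Delta$ other entries $e'$ satisfy $|\mathbb E X_eX_{e'}|>\rho$.

We write $\Delta=N^{o(1)}$ for $\ln(1+\Delta)=o(\ln N)$. Given a continuous distribution function $F$ on $[0,\infty)$, the utilities are

$$U_{i,j}=f(X_{i,j}),\qquad f:=F^{-1}\circ\Phi .$$

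Each has distribution $F$, and $\rho=\Delta=0$ is the model of [4]. The extremal example is the *one-factor matrix*

$$X^*_{i,j}=\sqrt\rho\,\xi_i+\sqrt{1-\rho}\,\xi_{i,j}, \tag{3}$$

which is $(\rho,0)$-correlated. Its max-min value is denoted by $M^*_{N,K}$.

**Definition 2** (as in [4]). An unbounded $F$ has a *Weibull-type tail with coefficient* $\theta\ge0$ if $V_F(y):=F^{-1}(1-e^{-y})$ is regularly varying at infinity with index $\theta$.

For such $F$, put $b_N=V_F(\ln N)$. The convergence $V_F(cy)/V_F(y)\to c^\theta$ is locally uniform in $c>0$ [10]. Hence, for fixed $t>0$,

$$f(t\lambda)\sim t^{2\theta}b_N,\qquad F^{-1}\Big(1-\frac{\ln N}{N}\Big)\sim b_N. \tag{4}$$

## III. One Resource per Agent

Throughout this section $K=N$. Put $t_\rho=\sqrt{1-\rho}-\sqrt\rho$, so that $t_\rho^2=\gamma_\rho$.

**Theorem 1.** *There is an absolute constant $\rho_0\in(0,1/2)$ with the following property. Fix $\rho\in(0,\rho_0]$ and a continuous $F$. For each $N$, let $\mathbf X$ be $(\rho,\Delta)$-correlated, with $\Delta=N^{o(1)}$.*

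*(a) For every $\varepsilon\in(0,\gamma_\rho)$, w.h.p.*

$$M_{N,N}\ge F^{-1}\big(1-N^{-\gamma_\rho+\varepsilon}\big),\qquad\text{while}\qquad M^*_{N,N}\le F^{-1}\big(1-N^{-\gamma_\rho-\varepsilon}\big).$$

*(b) If $\Delta=0$, then uniformly in $u$,*

$$\mathbb P(M_{N,N}<u)\le 3\,\mathbb P(M^*_{N,N}<u)+o(1).$$

We have $M_{N,N}=f(\mu(\mathbf X))$, where $\mu(\mathbf X)=\max_\pi\min_iX_{i,\pi(i)}$ and $\pi$ ranges over permutations. We regard entries as edges of the complete bipartite graph on $A\cup B$. For a graph $G$, let $e_G(I,J)$ count its edges between $I$ and $J$. The first step discards strongly correlated pairs.

**Lemma 1.** *For large $N$ there is a deterministic graph $\Gamma\subseteq A\times B$ whose distinct edges have correlation at most $\rho$ in absolute value, and such that*

$$e_\Gamma(I,J)\ge\frac{|I||J|}{2(\Delta+1)}$$

*whenever $I\times J$ is a full row, is a full column, or has at least $N^{3/2}$ entries. If $\Delta=0$, then $\Gamma$ is complete.*

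In particular, all degrees of $\Gamma$ are $N^{1-o(1)}$. The next lemma controls how many edges at a vertex reach a given level.

**Lemma 2.** *Let $X_1,\dots,X_n$ be jointly Gaussian standard variables with pairwise correlations at most $\rho$. Fix $t\in(0,1]$ and $y\in(0,2]$.*

*(a) $\mathbb P(\min_jX_j\ge t\lambda)\le N^{-n(t^2-n\rho)}$.*

*(b) Suppose that $d\ge1$ and $n/d\ge N^\nu$ for a fixed $\nu>(t+y\sqrt\rho)^2/(1-\rho)$. For large $N$, the probability that fewer than $d$ of the variables reach $t\lambda$ is at most $3N^{-y^2}$. In particular, $\nu>t^2+2ty\sqrt\rho+C\rho$ suffices.*

*Proofs.* See Appendix A. ∎

Let $G(x)=\{e\in\Gamma:X_e\ge x\}$, and define

$$R=\min_{v\in A\cup B}\ \max_{e\in\Gamma,\ e\ni v}X_e,\qquad x_0=(1-2\sqrt\rho)\lambda,\qquad x_1=(1-0.9\sqrt\rho)\lambda .$$

Apply Lemma 2(b) with $d=1$ and $y$ slightly larger than $1$. A union bound over the vertices gives, for every $\varepsilon>0$,

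$$R\ge(t_\rho-\varepsilon)\lambda\quad\text{w.h.p.} \tag{5}$$

In particular, $R\ge x_0$ w.h.p.

In independent random bipartite graphs, isolated vertices are the last obstruction to a perfect matching [11], [12]. The following theorem shows that this stays true, at levels below $x_1$, for every covariance in our class.

**Theorem 2.** *Under the assumptions of Theorem 1, w.h.p. $\mu(\mathbf X)\ge\min\{R,x_1\}$.*

We first deduce the main theorem from it.

*Proof of Theorem 1.* Since $t_\rho\lambda<x_1$, Theorem 2 and (5) give $\mu(\mathbf X)\ge(t_\rho-o_{\mathbb P}(1))\lambda$.

In (3), the agent with the smallest $\xi_i$ has $\xi_i=-(1+o_{\mathbb P}(1))\lambda$. By independence, this agent also has $\max_j\xi_{i,j}=(1+o_{\mathbb P}(1))\lambda$. Hence $\mu(\mathbf X^*)\le(t_\rho+o_{\mathbb P}(1))\lambda$. Applying $f$ proves (a).

For (b) we use Slepian's inequality [13]: for a centered Gaussian vector with unit variances, increasing the correlations cannot decrease the probability that the maximum is below $x$. Put $z=\mathbb P(\max_jX^*_{1,j}<x)$. Then $\mathbb P(R<x)\le\min\{1,2Nz\}$. The rows of $\mathbf X^*$ are independent, so $\mathbb P(\mu(\mathbf X^*)<x)\ge1-e^{-Nz}$. Since $\min\{1,2y\}\le3(1-e^{-y})$ for $y\ge0$, Theorem 2 gives

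$$\mathbb P(\mu(\mathbf X)<x)\le3\,\mathbb P(\mu(\mathbf X^*)<x)+o(1)$$

uniformly in $x\le x_1$. For $x>x_1$ the same inequality holds because $\mu(\mathbf X^*)<x_1$ w.h.p. Both variables are atomless and $f$ is increasing, so (b) follows. ∎

### A. Exposing the Matrix in Two Stages

From now on, arrays are indexed by $\Gamma$. We use the constants

$$s=\rho^{1/3},\qquad a=\rho^{0.15},\qquad m=\lceil4/a\rceil,\qquad \eta_j=\rho^{0.57-j/500}\ \ (0\le j\le9),\qquad\delta=\eta_9 .$$

As $\rho\to0$,

$$m\rho\ll\rho^{2/3}\ll\rho^{0.575}\ll\eta_0\ll\dots\ll\eta_9\ll\sqrt\rho\ll s\ll\sqrt s\ll a, \tag{6}$$

where each ratio is of the order of a positive power of $\rho$. We choose $\rho_0$ small enough for these ratios to absorb the absolute constants and the factors $\ln(1/\rho)$ that appear below.

Write $\mathbf X=\sqrt{1-s}\,\mathbf Y+\sqrt s\,\mathbf Z$, where $\mathbf Y$ and $\mathbf Z$ are independent and distributed as $\mathbf X$. Put

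$$\tau_1=\sqrt{1-s}\,\lambda,\qquad\tau_2=\sqrt{s-\delta}\,\lambda,\qquad G_1=\{e\in\Gamma:Y_e\ge\tau_1\}.$$

A vertex is *regular* if its degree in $G_1$ lies in $[N^{s-\eta_0},N^{s+\eta_0}]$. It is *poor* if its degree in $G(x_1)$ is at most $2m$.

Let $H$ consist of the edges of $G_1$ that join two regular vertices and satisfy $Z_e\ge\tau_2$. These edges have $X_e\ge(1-\delta)\lambda$, so $H\subseteq G(x_1)$.

**Lemma 3.** *The following hold w.h.p.*

*(a) At most $N^{1/4}$ vertices are poor, and no two of them are within distance $4$ in $G(x_0)$.*

*(b) At most $N^{1-a}$ vertices are irregular, and every vertex has fewer than $m$ irregular neighbors in $G_1\cup G(x_1)$.*

*Proof.* See Appendix B. ∎

**Lemma 4.** *The following hold w.h.p.*

*(a) Every regular vertex has degree at least $N^{\delta-2\eta_0}$ in $H$.*

*(b) For all $I\subseteq A$ and $J\subseteq B$,*

$$e_H(I,J)\le N^\delta\Big(N^{-\eta_1/3}\sqrt{|I||J|}+N^{2\eta_4-1}|I||J|\Big).$$

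*(c) For all sets $I\subseteq A$ and $J\subseteq B$ of regular vertices with $|I||J|\ge N^{2-4\eta_4}$, we have $e_H(I,J)>0$.*

*Proof.* See Appendices C and D. ∎

### B. Constructing the Matching

*Proof of Theorem 2.* Assume that $R\ge x_0$ and that the conclusions of Lemmas 3 and 4 hold. At each poor vertex, select the incident edge of $\Gamma$ with the largest value. These edges have value at least $R$, and they are disjoint by Lemma 3(a).

Delete their endpoints. This leaves $N'\ge N-N^{1/4}$ vertices on each side. A remaining vertex has at most one deleted neighbor in $G(x_0)$, since two such neighbors would put two poor vertices within distance $4$.

It suffices to match the remaining vertices in $G(x_1)$. Suppose this is impossible. By Hall's theorem there are nonempty sets $I,J$ of remaining vertices, on opposite sides, with $|I|+|J|=N'+1$ and no edge between them. Name them so that $|I|\le|J|$. Let $D$ be the set of remaining vertices on the side of $J$ that are not in $J$. Then $|D|=|I|-1$, and $D$ contains every remaining neighbor of $I$.

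Suppose first that at least half of $I$ is irregular. Each vertex of $I$ has at least $2m$ neighbors in $D$. Counting edges with Lemma 3(b) gives $m|I|\le(m-1)|D|$, a contradiction.

Hence at least half of $I$ is regular. If $|I|\le N^{1-3\eta_4}$, then Lemma 4(a) and (b) give

$$\tfrac12|I|\big(N^{\delta-2\eta_0}-1\big)\le e_H(I,D)\le|I|\,N^\delta\big(N^{-\eta_1/3}+N^{-\eta_4}\big),$$

which contradicts (6) for large $N$.

Finally, suppose that $|I|>N^{1-3\eta_4}$. The set $J$ contains at least $N/3$ regular vertices, so Lemma 4(c) gives an edge between $I$ and $J$. This is again a contradiction. ∎

## IV. Proportional Growth: The Price of Fairness

We now let $K=LN$ and assume that $F$ has a Weibull-type tail with coefficient $\theta$.

**Claim 1.** *For any joint law with marginals $F$,*

$$T_N:=\sum_{j}\big(\max_iU_{i,j}-b_N\big)_+=o_{\mathbb P}(Nb_N).$$

*Consequently $S_{N,K}\le(1+o_{\mathbb P}(1))Kb_N$. If the entries within each column are independent, then $S_{N,K}/(Kb_N)\to1$ in probability.*

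*Proof.* Let $\mathcal E$ be a standard exponential variable. Each utility has the law of $V_F(\mathcal E)$, so memorylessness gives

$$\mathbb ET_N\le KN\,\mathbb E(U_{1,1}-b_N)_+=Kb_N\,\mathbb E\Big[\frac{V_F(\ln N+\mathcal E)}{V_F(\ln N)}-1\Big].$$

The ratio tends to $1$ pointwise. By Potter's bound [10], it is at most $2(1+\mathcal E)^{\theta+1}$ for large $N$. Dominated convergence and Markov's inequality prove the first assertion, and $S_{N,K}\le Kb_N+T_N$ gives the second.

With independent entries, each column maximum exceeds $F^{-1}(1-\ln N/N)\sim b_N$ with probability at least $1-1/N$. Markov's inequality gives the last assertion. ∎

**Theorem 3.** *Fix $\rho\in(0,\rho_0]$.*

*(a) If $\mathbf X$ is $(\rho,N^{o(1)})$-correlated, then for every $\varepsilon>0$, w.h.p.*

$$M_{N,LN}\ge(\gamma_\rho^\theta-\varepsilon)Lb_N\qquad\text{and}\qquad \mathrm{PoF}^+\le1-\gamma_\rho^\theta+\varepsilon .$$

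*(b) For $L=1$ and the matrix (3), $\mathrm{PoF}^+\to1-\gamma_\rho^\theta$ in probability.*

*Proof.* As in [4], split the resources into $L$ blocks of size $N$ and match within each block. Theorem 1(a) and regular variation give the bound on $M_{N,LN}$. Claim 1 and (2) then give the bound on $\mathrm{PoF}^+$.

For (b) we construct a max-min allocation with low welfare. Fix $\varepsilon>0$ and $t_\rho<t<t'<\sqrt{1-\rho}$. W.h.p. $\mu(\mathbf X^*)<t\lambda$. Call agent $i$ *central* if $|\xi_i|\le\sqrt\lambda$. W.h.p. all but $\varepsilon N$ agents are central.

Given $(\xi_i)$, the entries of central rows lie in $[t\lambda,t'\lambda]$ independently, each with probability at least $N^{c-1}$ for some fixed $c>0$. A union bound over $4^N$ pairs of sets shows that, w.h.p., any $\lceil\varepsilon N\rceil$ central agents and any $\lceil\varepsilon N\rceil$ resources span such an entry.

Choose a max-min permutation $\pi$ that minimizes the number of agents with $X^*_{i,\pi(i)}>t'\lambda$. Suppose that at least $3\varepsilon N$ of these agents are central. On this set of central agents, draw an arc $i\to i'$ when $X^*_{i,\pi(i')}\in[t\lambda,t'\lambda]$.

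This digraph has a cycle. Otherwise, the last $\lceil\varepsilon N\rceil$ vertices of a topological order would send no arc to the first $\lceil\varepsilon N\rceil$, contrary to the preceding union bound. Rotating the resources along the cycle preserves max-min optimality and contradicts the choice of $\pi$.

The welfare of $\pi$ is therefore at most $Nf(t'\lambda)+4\varepsilon Nb_N+T_N$. The columns of (3) have independent entries, so Claim 1 and (4) give

$$\mathrm{PoF}^+\ge1-(t')^{2\theta}-4\varepsilon-o_{\mathbb P}(1).$$

Let $t'\downarrow t_\rho$ and $\varepsilon\downarrow0$, and combine with (a). ∎

We can now identify the correlation bounds under which the efficiency theorem of [4] survives.

**Theorem 4.** *Let $\theta>0$, and let $\rho_N\in[0,1)$ and $\Delta_N\ge0$ be given.*

*(a) If $\rho_N\to0$ and $\Delta_N=N^{o(1)}$, then every sequence of $(\rho_N,\Delta_N)$-correlated matrices satisfies (1) and $\mathrm{PoF}^+\to0$ in probability.*

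*(b) Otherwise there are $(\rho_N,\Delta_N)$-correlated matrices and a constant $c>0$ such that $\mathrm{PoF}^-\ge c$ w.h.p. along a subsequence.*

*Proof.* For (a), apply Theorem 3(a) with an arbitrarily small fixed $\rho$. The upper bound in (1) follows from $M_{N,K}\le S_{N,K}/N$, Claim 1 and (4).

For (b), there are $\rho,\alpha\in[0,1)$, not both zero, such that $\rho_N\ge\rho$ and $\Delta_N+1\ge N^\alpha$ along a subsequence. With $n=\lfloor N^\alpha\rfloor$, take

$$X_{i,j}=\sqrt\rho\,\xi_i+\sqrt{1-\rho}\,\xi_{i,\lceil j/n\rceil}. \tag{7}$$

This matrix is $(\rho,n-1)$-correlated. The maximum of a given row is at most $(\sqrt{(1-\rho)(1-\alpha)}+o_{\mathbb P}(1))\lambda$. By (4), there is $c'>0$ such that all but $o_{\mathbb P}(N)$ agents value every resource at most $(1-c')b_N$.

Each of these agents receives a resource in every max-min allocation. The welfare of any such allocation is thus at most $(L-c'+o_{\mathbb P}(1))Nb_N+T_N$. The columns of (7) have independent entries, so Claim 1 gives (b) with $c=c'/(2L)$. ∎

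For example, part (a) covers every stationary Gaussian field on $\mathbb Z^2$ whose correlation tends to zero at infinity, however slowly.

**Corollary 1** (Rayleigh fading). *Let $U_{i,j}=|h_{i,j}|^2$, where $(h_{i,j})$ is a circularly symmetric, jointly complex Gaussian matrix with unit variances. Read Definition 1 with $|\mathbb Eh_e\overline{h_{e'}}|$ in place of $|\mathbb EX_eX_{e'}|$. Then Theorems 3(a) and 4 hold with $\theta=1$ and $b_N=\ln N$.*

*Proof.* The real matrix $X_e=\sqrt2\operatorname{Re}h_e$ obeys the same correlation bounds, and $U_e\ge X_e^2/2$. Theorem 2 and (5) therefore give the lower bounds on $M_{N,LN}$. Claim 1 applies unchanged. For the converse, use (7) with standard complex Gaussian variables. ∎

Joint Gaussianity cannot simply be dropped, as the results of [7] suggest. Let $K=N$ and $U_{i,j}=F^{-1}((\alpha_i+j\beta_i)\bmod1)$, where the $\alpha_i,\beta_i$ are independent and uniform on $[0,1]$. These utilities are pairwise independent. With probability at least $1-e^{-1/16}$, some agent has $\alpha_i\le1/4$ and $\beta_i\le1/(4N)$, and then $M_{N,N}\le F^{-1}(1/2)$.

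## V. Conclusion

For Gaussian dependence with a small correlation bound $\rho$ and $K=N$, one common factor per agent is the worst case for the max-min value. It changes the tail exponent from $1$ to $1-2\sqrt{\rho(1-\rho)}$. For Weibull-type tails with $\theta>0$, a vanishing price of fairness is guaranteed exactly when the correlation bound tends to zero with subpolynomially many exceptions per entry.

The constant $\rho_0$ produced by the proof is very small, and we have not shown that the formula holds for all $\rho<1/2$. The constant in Theorem 3 is proved tight only for $L=1$, for the Gaussian copula, and for the least efficient max-min allocation. The sharp constants for $L\ge2$, for Rayleigh fading, and for $\mathrm{PoF}^-$ remain open.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Say that two entries conflict if their correlation exceeds $\rho$ in absolute value. Give the entries independent uniform labels. Keep an entry if its label is smaller than the labels of all entries that conflict with it.

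Among $n$ given entries, the number kept has mean at least $n/(\Delta+1)$. It depends on at most $n(\Delta+1)$ labels, and each label changes it by at most $\Delta+1$.

McDiarmid's inequality [14] bounds the probability of a downward deviation $x$ by $\exp(-2x^2/\sum c_i^2)$, where $c_i$ bounds the effect of the $i$th independent variable. So fewer than $n/(2(\Delta+1))$ entries are kept with probability at most $\exp(-n/(2(\Delta+1)^5))$. A union bound over the $2N$ rows and columns and at most $4^N$ rectangles shows that some labeling works. ∎

*Proof of Lemma 2.* The sum of the variables has variance at most $n(1+n\rho)$. The probability in (a) is therefore at most $N^{-nt^2/(1+n\rho)}\le N^{-n(t^2-n\rho)}$.

For (b), form $2\lceil d\rceil$ disjoint blocks of size $n'=\lfloor n/(2\lceil d\rceil)\rfloor$. By Slepian's inequality, a given block stays below $t\lambda$ with probability at most

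$$\mathbb P\Big(\sqrt\rho\,\xi_0+\sqrt{1-\rho}\max_{1\le j\le n'}\xi_j<t\lambda\Big)\le N^{-y^2}+\exp\Big(-n'\,\bar\Phi\Big(\frac{t+y\sqrt\rho}{\sqrt{1-\rho}}\lambda\Big)\Big).$$

The last term is smaller than every power of $N$. If fewer than $d$ variables reach $t\lambda$, then at least half of the blocks stay below it. Markov's inequality completes the proof. ∎

## Appendix B: Proof of Lemma 3

Resampling a few entries moves all other entries only slightly. The next lemma uses this to separate the presence of a few edges from the status of their endpoints. Note that $\|\mathbf X\|_\infty\le2\lambda$ w.h.p., and likewise for $\mathbf Y$ and $\mathbf Z$.

**Lemma 5.** *Fix positive integers $n,k$ with $n\rho\le1/2$, and fix $t\in(0,1]$. Let $\mathcal B_0,\mathcal B_1,\mathcal B_2$ be measurable maps from arrays to vertex sets. Suppose that $\mathcal B_u(\mathbf x)\subseteq\mathcal B_{u+1}(\mathbf x')$ for $u=0,1$ whenever $|x_e-x'_e|\le6n\rho\lambda$ for all but at most $n$ edges.*

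*For each set $I$ of $k$ vertices, let $\mathcal F_I$ be a deterministic family of at most $n_1$ sets, each consisting of $n$ edges of $\Gamma$. Then the probability that some $I\subseteq\mathcal B_0(\mathbf X)$ and $E\in\mathcal F_I$ satisfy $\min_{e\in E}X_e\ge t\lambda$ is, for every $n_0>0$, at most*

$$2n_0^k\,n_1N^{-n(t^2-n\rho)}+\mathbb P(|\mathcal B_2(\mathbf X)|>n_0)+o(1).$$

*Proof.* Fix $I$ and $E$. Let $\Sigma$ be the covariance matrix of $\mathbf X$, let $\tilde X_E$ be an independent copy of the subvector $X_E$, and put

$$\mathbf X'=\mathbf X+\Sigma_{\Gamma E}\Sigma_{EE}^{-1}(\tilde X_E-X_E).$$

By Gaussian regression, $\mathbf X'$ has the law of $\mathbf X$ and is independent of $X_E$.

Diagonal dominance gives $\|\Sigma_{EE}^{-1}\|_{\infty\to\infty}\le2$. Thus, if $\|\mathbf X\|_\infty\le2\lambda$ and $\|\tilde X_E\|_\infty\le\lambda$, the two arrays differ by at most $6n\rho\lambda$ outside $E$. In that case

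$$\mathcal B_0(\mathbf X)\subseteq\mathcal B_1(\mathbf X')\subseteq\mathcal B_2(\mathbf X).$$

The event $\|\tilde X_E\|_\infty\le\lambda$ is independent of $\mathbf X$ and has probability at least $1/2$ for large $N$. By Lemma 2(a),

$$\begin{aligned}&\mathbb P\Big(I\subseteq\mathcal B_0(\mathbf X),\ |\mathcal B_2(\mathbf X)|\le n_0,\ \|\mathbf X\|_\infty\le2\lambda,\ \min_{e\in E}X_e\ge t\lambda\Big)\\&\qquad\le2N^{-n(t^2-n\rho)}\,\mathbb P\big(I\subseteq\mathcal B_1(\mathbf X),\ |\mathcal B_1(\mathbf X)|\le n_0\big).\end{aligned}$$

The last probabilities sum over $I$ to at most $n_0^k$. Summing over $E$ and $I$ proves the lemma. ∎

*Proof of Lemma 3(a).* Let $\mathcal B_u(\mathbf x)$ be the set of vertices with at most $2m+4u$ incident edges of value at least $x_1+24u\rho\lambda$. These maps satisfy the hypothesis of Lemma 5 for $n\le4$, and $\mathcal B_0(\mathbf X)\subseteq\mathcal B_2(\mathbf X)$ is the set of poor vertices.

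Apply Lemma 2(b) with $t=1-0.9\sqrt\rho+48\rho$ and $y=0.89$. This is allowed because $t+y\sqrt\rho<\sqrt{1-\rho}$. It gives $\mathbb E|\mathcal B_2(\mathbf X)|\le6N^{0.21}$, so w.h.p. $|\mathcal B_2(\mathbf X)|\le n_0:=N^{1/4}$.

For each $n\le4$, apply Lemma 5 with $k=2$ and $t=1-2\sqrt\rho$. Let $\mathcal F_I$ consist of the paths of length $n$ that join the two vertices of $I$, so that $n_1\le N^{n-1}$. The first term of the bound is at most $2N^{-1/2+16\sqrt\rho+16\rho}=o(1)$. ∎

*Proof of Lemma 3(b).* Put $\kappa=6m\rho$. Let $\mathcal B_u(\mathbf y)$ be the set of vertices that have

- fewer than $N^{s-\eta_0}+um$ incident edges of value at least $\tau_1+u\kappa\lambda$, or
- more than $N^{s+\eta_0}-um$ incident edges of value at least $\tau_1-u\kappa\lambda$.

These maps satisfy the hypothesis of Lemma 5 for $n=m$, and $\mathcal B_0(\mathbf Y)\subseteq\mathcal B_2(\mathbf Y)$ is the set of irregular vertices.

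Fix a vertex and take $u=2$. For the first alternative, apply Lemma 2(b) with $t=\sqrt{1-s}+2\kappa$, $y=\sqrt{2a}$ and $\nu=1-s+\eta_0/2$. This is allowed because $\sqrt{\rho a}=\rho^{0.575}\ll\eta_0$. The probability is at most $3N^{-2a}$.

For the second alternative, put $q=\lceil\rho^{-0.425}\rceil$ and count the sets of $q$ incident edges that all reach the level $\tau_1-2\kappa\lambda$. Lemma 2(a) and Markov's inequality bound the probability by

$$O\big(N^{q(1-s-\eta_0)}N^{-q(1-s-4\kappa-q\rho)}\big)=O(N^{-q\eta_0/2})=O(N^{-2a}),$$

since $q\rho=O(\rho^{0.575})$ and $q\eta_0\ge\rho^{0.145}$. Hence w.h.p. $|\mathcal B_2(\mathbf Y)|\le n_0:=N^{1-a}$.

Now apply Lemma 5 to $\mathbf Y$ with $n=k=m$ and $t=1-3\sqrt s$. Let $\mathcal F_I$ consist of the at most $N$ stars with leaf set $I$. The first term of the bound is at most

$$2N^{1-m(a-6\sqrt s-m\rho)}\le2N^{1-ma/2}\le2/N .$$

So w.h.p. every vertex has fewer than $m$ irregular neighbors along edges with $Y_e\ge(1-3\sqrt s)\lambda$. These edges include $G_1$. They also include $G(x_1)$ whenever $\|\mathbf Z\|_\infty\le2\lambda$. ∎

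## Appendix C: Signed Weights and a Spectral Estimate

Matching many Gaussian moments makes functions of nearly orthogonal directions almost uncorrelated. This principle is familiar from statistical query lower bounds [15]. We combine a version of it, in which the support of the function is prescribed, with the trace method of Füredi and Komlós [16].

**Lemma 6.** *Let $\tau\ge1$, let $k$ be an integer with $1\le k\le\tau^2$, and let $x_*\in\{0,\tau\}$. Let $\Theta$ be an entire function, real on $\mathbb R$, with $|\Theta(v)|\le e^{\tau|v|+(\operatorname{Im}v)^2/2}$. Then there is a real function $\omega$, vanishing outside $[x_*,x_*+k/\tau]$, such that*

$$|\omega|\le\tau\,(C\tau^2/k)^k\,e^{x_*^2/2},\qquad|\mathbb E\,\omega(\xi+v)-\Theta(v)|\le e^{-k+C\tau|v|}\quad(v\in\mathbb R).$$

*Proof.* Put $v_0=k/\tau$, so that $v_0\le\tau$ and $v_0^2\le k$. Let $\beta$ be the density of $x_*$ plus a sum of $k$ independent uniform variables on $[0,1/\tau]$. Define

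$$\Psi(v)=e^{-v^2/2}\int\beta(x)e^{xv}dx=e^{x_*v-v^2/2}\Big(\frac{e^{v/\tau}-1}{v/\tau}\Big)^k .$$

For complex $|z|\le1$ we have $1/4\le|(e^z-1)/z|\le2$. Hence $e^{-3k}\le|\Psi|\le e^{3k}$ on the disc $|v|\le v_0$, where also $|\Theta|\le e^{2k}$.

Let $Q(v)=\sum_{j<k}c_jv^j$ be the Taylor polynomial of $\Theta/\Psi$ at zero. Cauchy's estimate gives $|c_j|\le e^{5k}v_0^{-j}$. Using weak derivatives, set

$$\omega(x)=\sqrt{2\pi}\,e^{x^2/2}\sum_{j<k}(-1)^jc_j\beta^{(j)}(x).$$

Differentiating $j$ of the $k$ uniform factors shows that $|\beta^{(j)}|\le\tau(2\tau)^j$. On the support of $\beta$ we have $x^2/2\le x_*^2/2+3k/2$. Since $2\tau/v_0=2\tau^2/k\ge1$, the bound on $|\omega|$ follows.

Integration by parts gives $\mathbb E\,\omega(\xi+v)=\Psi(v)Q(v)$. The entire function $\Psi Q-\Theta$ has a zero of order at least $k$ at the origin and is bounded by $e^{9k}$ on the disc. By the Schwarz lemma, it is at most $e^{-k}$ in absolute value for $|v|\le e^{-10}v_0$.

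For all real $v$ we have $|\Psi(v)|\le e^{2\tau|v|}$ and $|Q(v)|\le ke^{5k}(1+|v|/v_0)^k\le ke^{5k+\tau|v|}$. Thus $|\Psi Q-\Theta|\le e^{6k+3\tau|v|}$. If $|v|>e^{-10}v_0$, then $k\le e^{10}\tau|v|$, and this bound is at most $e^{-k+C\tau|v|}$. ∎

Below, $\circ$ is the entrywise product and $\|\cdot\|$ is the operator norm. Functions act entrywise on $\Gamma$, and all matrices are zero outside $\Gamma$. Call a deterministic matrix $\mathbf P$ *$d$-spread* if $|P_e|\le1/d$ for all $e$ and its absolute row and column sums are at most $1$.

**Lemma 7.** *Let $\tau,k$ be as in Lemma 6, and let $\ell\ge2$ be even with $r:=\ell\rho\le1/2$. Put*

$$p=e^{-\tau^2/2},\qquad w=p^{-1}\mathbf 1_{[\tau,\infty)},\qquad\Lambda=\tau\,(C\tau^2/k)^ke^{r\tau^2}.$$

*There are functions $\zeta,\chi$ with $|\zeta|\le\Lambda w$ and $|\chi|\le\Lambda$ such that the following holds. For $\psi\in\{\zeta-1,\ w-\chi\}$ and every $d$-spread $\mathbf P$ with $pd\ge1$,*

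$$\big(\mathbb E\|\mathbf P\circ\psi(\mathbf X)\|^\ell\big)^{1/\ell}\le C\ell\,e^{Cr\tau^2}\Big[\Big(\frac Nd\Big)^{1/\ell}e^{-k}+N^{1/\ell}\frac{\Lambda}{\sqrt{pd}}\Big].$$

*Proof.* We first construct the functions. Put $\sigma=\sqrt{1-r}$ and $\tau'=\tau/\sigma$, so that $\tau^2\le\tau'^2\le(1+2r)\tau^2$. Apply Lemma 6 twice, with $\tau'$ in place of $\tau$.

With $x_*=\tau'$ and $\Theta=1$, set $\zeta(x)=\omega(x/\sigma)$.

With $x_*=0$ and $\Theta(v)=e^{\tau'^2/2}\bar\Phi(\tau'-v)$, set $\chi(x)=e^{(\tau^2-\tau'^2)/2}\omega(x/\sigma)$. This $\Theta$ is allowed. Indeed, the Gaussian tail bound gives $\Theta(v)\le e^{\tau'|v|}$ for real $v$, and its integral representation gives $|\Theta(v)|\le e^{(\operatorname{Im}v)^2/2}\Theta(\operatorname{Re}v)$.

The bounds on $\zeta$ and $\chi$ follow from Lemma 6. For both choices of $\psi$ we have $|\psi|\le\Lambda(1+w)\le2\Lambda/p$. Also $\mathbb Ew(\sigma\xi+v)\le e^{2\tau|v|}$. Together with Lemma 6, these give

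$$|\mathbb E\,\psi(\sigma\xi+v)^n|\le\beta_ne^{C\tau|v|},\qquad\beta_1:=e^{-k},\qquad\beta_n:=(2\Lambda)^np^{1-n}\ \ (n\ge2). \tag{8}$$

Next we bound mixed moments. Let $E\subseteq\Gamma$ have at most $\ell$ edges. The covariance matrix of $X_E$ has its eigenvalues in $[1-r,1+r]$. So, in distribution, $X_e=\sigma\xi_e+W_e$ for $e\in E$, where $W$ is an independent centered Gaussian vector whose covariance has norm at most $2r$.

Summing over sign patterns gives $\mathbb Ee^{C\tau\|W\|_1}\le2^\ell e^{C^2\tau^2r\ell}$. Conditioning on $W$ and using (8), we obtain, for any multiplicities $n_e\ge1$,

$$\Big|\mathbb E\prod_{e\in E}\psi(X_e)^{n_e}\Big|\le\big(2e^{Cr\tau^2}\big)^\ell\prod_{e\in E}\beta_{n_e}. \tag{9}$$

Finally, $\|\mathbf P\circ\psi(\mathbf X)\|^\ell$ is at most the trace of the $\ell$th power of the associated symmetric $2N\times2N$ matrix. Expand the trace over closed walks, and group the walks by their pattern of repeated vertices. There are at most $\ell^\ell$ patterns. Each is a connected graph with edge multiplicities $n_e$ that sum to $\ell$.

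Fix a pattern and a spanning tree of it. Summing over the vertex labels one leaf at a time gives

$$\sum_{\text{labels}}\prod_e|P_e|^{n_e}\le2N\prod_ed^{1-n_e},$$

with a further factor $1/d$ if the pattern contains a cycle.

Put $z=2\Lambda/\sqrt{pd}$. For $n\ge2$ we have $\beta_nd^{1-n}\le z^n$. A closed walk on a tree uses every edge at least twice, so only patterns with a cycle can have an edge of multiplicity one. Therefore (9) gives

$$\mathbb E\|\mathbf P\circ\psi(\mathbf X)\|^\ell\le2N\big(2\ell e^{Cr\tau^2}\big)^\ell\Big[z^\ell+\frac1d\max\{e^{-k},z\}^\ell\Big].$$

Taking $\ell$th roots proves the lemma. ∎

## Appendix D: Proof of Lemma 4

We apply Lemma 7 with $k=\lceil\eta_j\ln N\rceil$ and the following parameters.

| Array | $j$ | $\tau$ | $w$ | $\ell$ | $d$ | $pd$ |
|---|---|---|---|---|---|---|
| $\mathbf Y$ | $3,5$ | $\tau_1$ | $w_Y=N^{1-s}\mathbf 1_{[\tau_1,\infty)}$ | $2\lceil4/s\rceil$ | $N$ | $N^s$ |
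| $\mathbf Z$ | $1,7$ | $\tau_2$ | $w_Z=N^{s-\delta}\mathbf 1_{[\tau_2,\infty)}$ | $2\lceil\rho^{-2/3}\rceil$ | $N^s$ | $N^\delta$ |

Denote the resulting functions by $\zeta_j$ and $\chi_j$. In both rows $r\le1/2$, $k\le\tau^2$ and $r\tau^2\le C\rho^{2/3}\ln N$. By (6), for large $N$,

$$\Lambda\le N^{\eta_j\ln(C/\eta_j)+C\rho^{2/3}+o(1)}\le N^{\eta_{j+1}} .$$

The bracket in Lemma 7 is at most $N^{-\eta_j}+N^{\eta_{j+1}-3s/8}$ in the first row. It is at most $N^{\rho^{2/3}}(N^{-\eta_j}+N^{\eta_{j+1}-\delta/2})$ in the second. By (6) and Markov's inequality, each $d$-spread $\mathbf P$ satisfies

$$\|\mathbf P\circ\psi\|\le N^{-\eta_j/2} \tag{10}$$

with probability $1-o(1)$, where $\psi$ is evaluated at the array in the table. The $o(1)$ does not depend on $\mathbf P$. We may therefore let $\mathbf P$ depend on the other array.

We use (10) for four matrices $\mathbf P$, none of which depends on $I$ or $J$. Let $\mathbf G$ be the $0$–$1$ matrix of the edges of $G_1$ between regular vertices. Its row and column sums are at most $N^{s+\eta_0}$. For sets $I,J$ of regular vertices, write $\langle\mathbf W\rangle=\sum_{e\in I\times J}W_e$, so that

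$$|\langle\mathbf W\rangle|\le\|\mathbf W\|\sqrt{|I||J|}.$$

*Part (a).* By Lemma 3(b), w.h.p. every regular vertex has at least $N^{s-\eta_0}-m$ edges in $\mathbf G$. This event depends only on $\mathbf Y$. Condition on $\mathbf Y$, and apply Lemma 2(b) to the values of $\mathbf Z$ on these edges, with

$$d=N^{\delta-2\eta_0},\qquad t=\sqrt{s-\delta},\qquad y=2,\qquad\nu=s-\delta+\eta_0/2 .$$

This is allowed because $\sqrt{s\rho}=\rho^{2/3}\ll\eta_0$. Each vertex fails with probability at most $3N^{-4}$, and a union bound proves (a).

*Part (b).* Irregular vertices are isolated in $H$, so we may assume that $I$ and $J$ consist of regular vertices. Then

$$N^{-\delta}e_H(I,J)=\langle N^{-s}\mathbf G\circ w_Z(\mathbf Z)\rangle .$$

Apply (10) with $j=1$ and $\mathbf P=N^{-s-\eta_0}\mathbf G$. Replacing $w_Z$ by $\chi_1$ changes the right side by at most $N^{\eta_0-\eta_1/2}\sqrt{|I||J|}$.

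On $I\times J$ we have $N^{-s}\mathbf G=N^{-1}w_Y(\mathbf Y)$. Apply (10) with $j=3$ and $\mathbf P=N^{-1-\eta_2}\chi_1(\mathbf Z)$. Replacing $w_Y$ by $\chi_3$ causes a further change of at most $N^{\eta_2-\eta_3/2}\sqrt{|I||J|}$.

What remains is

$$N^{-1}\langle\chi_3(\mathbf Y)\circ\chi_1(\mathbf Z)\rangle\le N^{\eta_2+\eta_4-1}|I||J| .$$

Adding the three terms and using (6) proves (b).

*Part (c).* The signed matrix

$$\mathbf W=N^{-1}\,\mathbf G\circ\zeta_5(\mathbf Y)\circ\zeta_7(\mathbf Z)$$

is supported on $H$. It therefore suffices to show that $\langle\mathbf W\rangle>0$.

Since $|\zeta_5|\le N^{\eta_6+1-s}$, the matrix $\mathbf P=N^{-1-\eta_0-\eta_6}\mathbf G\circ\zeta_5(\mathbf Y)$ is $N^s$-spread. By (10) with $j=7$, replacing $\zeta_7$ by $1$ changes $\langle\mathbf W\rangle$ by at most $N^{\eta_0+\eta_6-\eta_7/2}\sqrt{|I||J|}$.

On $I\times J$ we have $\mathbf G\circ\zeta_5(\mathbf Y)=\zeta_5(\mathbf Y)$, because $\zeta_5$ vanishes below $\tau_1$. Apply (10) with $j=5$ and $\mathbf P=N^{-1}\mathbf 1_\Gamma$ to replace $\zeta_5$ by $1$. Lemma 1 and (6) now give

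$$\langle\mathbf W\rangle\ge\frac{e_\Gamma(I,J)}N-2N^{-\eta_5/2}\sqrt{|I||J|}\ge\sqrt{|I||J|}\,\Big(N^{-2\eta_4-o(1)}-2N^{-\eta_5/2}\Big)>0 .$$

This proves (c). ∎

## References

[1] D. Bertsimas, V. F. Farias, and N. Trichakis, "The price of fairness," *Operations Research*, vol. 59, 2011.

[2] U. Pferschy, "The random linear bottleneck assignment problem," *RAIRO Operations Research*, vol. 30, 1996.

[3] M. Z. Spivey, "Asymptotic moments of the bottleneck assignment problem," *Mathematics of Operations Research*, vol. 36, 2011.

[4] N. Glazner and A. Leshem, "Asymptotic max-min fair allocation with random utilities," arXiv:2609.19319, 2026.

[5] I. Bistritz and A. Leshem, "Asymptotically optimal resource block allocation with limited feedback," arXiv:1710.07617.

[6] I. Bistritz and A. Leshem, "Game theoretic dynamic channel allocation for frequency-selective interference channels," arXiv:1705.02957.

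[7] N. Alon and A. Nussboim, "$k$-wise independent random graphs," arXiv:0804.1268.

[8] G. Mordant and J. Segers, "Maxima and near-maxima of a Gaussian random assignment field," arXiv:2004.14722.

[9] M. Lifshits and A. Tadevosian, "Gaussian assignment process," arXiv:2107.04883.

[10] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987.

[11] P. Erdős and A. Rényi, "On random matrices," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1964.

[12] B. Bollobás and A. Thomason, "Random graphs of small order," *Annals of Discrete Mathematics*, vol. 28, 1985.

[13] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell System Technical Journal*, vol. 41, 1962.

[14] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[15] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proc. FOCS*, 2017.

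[16] Z. Füredi and J. Komlós, "The eigenvalues of random symmetric matrices," *Combinatorica*, vol. 1, 1981.
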